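# Some Limits on the Encoding of a Torus by Neurons with Correlated Firing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luttrell's objective function $D_1+D_2$ is studied without assuming that firing events are independent. The input is uniform on a product of $k$ circles, the number $n\ge2$ of firing events is fixed, and the number $M$ of neurons grows. The minimum has the same order as the optimal distortion with an unrestricted decoder if and only if $n$ divides $k$, and in that case every nearly optimal network is approximately factorial. When $n$ divides $k+1$ the minimum is also found to within a constant factor, using reference vectors built from Besicovitch sets. This settles the order for every torus when $n=2$. In the remaining cases upper and lower bounds with different exponents are obtained.

## 1 Introduction

Luttrell [1] bounded the distortion $D_{\rm VQ}$ of a network of discretely firing neurons by a tractable quantity $D_1+D_2$. The bound holds for any joint distribution of the firing events, but it was minimised only for independent events. For a 2-torus, with $n$ fixed and $M$ large, the best of the three solutions in [1] is a joint encoder with $D_1+D_2\sim4\pi^2/(3M)$. The refined comparison in [2] favours a factorial encoder only up to about 12 neurons.

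How much can be gained if the firing events are correlated? For the 2-torus it will be shown that the best possible order is $M^{-2}$ with two events and $M^{-5/2}/\log M$ with three. With two events, only approximately factorial networks can reach this order. For a general torus the behaviour depends on whether the circles can be shared equally among the events. The lower bounds apply to all encoders and all reference vectors.

Geometrically, the problem is to approximate a torus by sums of $n$ vectors drawn from a set of size $M$. The closest earlier work concerns two summands and a sphere. Shmerkin and Yu [4] constructed planar sets of lower box dimension at most $2/3$ whose differences cover the unit circle, and proved a lower bound of $4/7$. Córdoba and Sun [5] obtained the sharp lower bound for spheres of every dimension. For $n=2$ and $k=1$, the power $M^{-3}$ found below corresponds to these results and is not claimed as new. The present paper treats any number of circles and summands, finds the exact logarithmic factor when $n$ divides $k+1$, and describes the nearly optimal networks when $n$ divides $k$.

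Section 2 states the results and derives an inequality that every network obeys. Section 3 constructs three families of networks and compares each with that inequality.

## 2 Theory

Section 2.1 defines the problem. Section 2.2 measures how well a group of firing events locates an angle, and sections 2.3 and 2.4 turn this measure into a lower bound on $M$.

### 2.1 Objective Function for Correlated Firing

Fix $n\ge2$ and $k\ge1$, and write
$$k=qn+r,\qquad 0\le r<n .$$
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $n$ and $k$, and $M$ is taken to be large.

Angles lie in $\mathbb R/\mathbb Z$, with distance $|t-t'|\le\frac12$, and $e(t)=\exp(2\pi\mathrm it)$. The input is
$$\mathbf x(\Theta)=(e(\Theta_1),\dots,e(\Theta_k))\in\mathbb C^k=\mathbb R^{2k},$$
with $\Theta$ uniformly distributed. A network consists of reference vectors $\mathbf x'(1),\dots,\mathbf x'(M)\in\mathbb R^{2k}$ and an arbitrary conditional distribution $\Pr(\mathbf y|\theta)$ for the locations $\mathbf Y=(Y_1,\dots,Y_n)$ of the firing events.

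The terms $D_1$ and $D_2$ of [1] are the diagonal and off-diagonal parts of
$$D_1+D_2=\frac2{n^2}\sum_{i,l=1}^n\mathbb E\,(\mathbf x-\mathbf x'(Y_i))\cdot(\mathbf x-\mathbf x'(Y_l))=2\,\mathbb E\Big\|\mathbf x-\frac1n\sum_{i=1}^n\mathbf x'(Y_i)\Big\|^2.\tag{1}$$
The norm on the right will be called the *error*. Let $D^*(M)$ be the infimum of (1) over all networks. Let $D^*_{\rm VQ}(M)$ be the infimum when the average of the reference vectors may be replaced by any function of $\mathbf Y$.

A ball of radius $\rho$ has input probability $O(\rho^k)$, so a quantiser with $K$ points has distortion $\gtrsim K^{-2/k}$. A grid attains this order. There are $\asymp M^n$ firing patterns, whether or not their order is observed, so
$$M^{-2n/k}\asymp D^*_{\rm VQ}(M)\le D^*(M)\lesssim M^{-2/k}.\tag{2}$$
The last bound comes from letting one neuron fire $n$ times. Independent, identically distributed events cannot improve on its order, because for them $D_2\ge0$ and $D_1\gtrsim M^{-2/k}$.

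**Theorem 1.**

(a) If $r=0$, then $D^*(M)\asymp M^{-2n/k}$.

(b) If $r=n-1$, then
$$D^*(M)\asymp\Big(M^{2n-1}(\log M)^{k-q}\Big)^{-2/(2k-q)}.$$

(c) If $r\ge1$, then $M^{-2/\mu_--o(1)}\le D^*(M)\lesssim M^{-2/\mu_+}$, where
$$\mu_-=q+\frac{2r}{2n-v},\qquad\mu_+=q+\frac{2r}{n+r}.$$
Here $v=\lfloor(n-k+1)/2\rfloor$ if $k<n$, and $v=1$ if $k>n$.

Since $\mu_->k/n$, the ratio $D^*/D^*_{\rm VQ}$ grows at least as a power of $M$ whenever $n$ does not divide $k$.

**Theorem 2.** Let $r=0$ and $0<\delta<1$. Consider networks with $M\to\infty$ and $D_1+D_2\le M^{-2/q+o(1)}$. For large $M$, each neuron can be given at most $J(n,k,\delta)$ preferred angles on each circle so that the following holds. With probability at least $1-\delta$, the circles can be partitioned into sets $S_1,\dots,S_n$ of size $q$ such that, for every $i$ and $j\in S_i$:

1. $\Theta_j$ is within $M^{-1/q+\delta}$ of a preferred angle of neuron $Y_i$ on circle $j$.
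2. The posterior distribution of the $j$th angle, given the other $n-1$ events, has mass at most $\delta$ within distance $M^{-\delta}$ of $\Theta_j$.

The partition may depend on $(\Theta,\mathbf Y)$. This is the sense in which a nearly optimal network is approximately factorial: each circle is resolved by exactly one of the firing events.

### 2.2 Posterior Widths

Fix a network, an accuracy $0<\varepsilon<\frac14$, and a number $\eta$ that is the reciprocal of a positive integer. Put
$$L=\log(1/\varepsilon),\qquad d(t,t')=\max(\varepsilon,|t-t'|).$$
An *outcome* is a pair $\omega=(\theta,\mathbf y)$, where patterns $\mathbf y$ of probability zero are discarded. For nonempty $U\subseteq\{1,\dots,n\}$, write $\mathbf y_U=(y_i)_{i\in U}$. Let $\rho_U^j(\omega)$ be the least $\rho$ such that
$$\Pr\big(|\Theta_j-\theta_j|\le\rho\ \big|\ \mathbf Y_U=\mathbf y_U\big)\ge\eta .$$
The *width* of $U$ on circle $j$ is
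$$\tau_U^j(\omega)=\max\Big(\varepsilon,\ \min_{\emptyset\ne W\subseteq U}\rho_W^j(\omega)\Big).$$
It plays a role similar to the scale in Wolff's two-ends argument [12].

**Lemma 1.**

(i) If $U\subseteq U'$, then $\tau^j_{U'}\le\tau^j_U$.

(ii) If $\omega,\omega'$ are drawn independently given a common value of $\mathbf Y_U$, then $\Pr\big(d(\theta_j,\theta'_j)<\tau_U^j(\omega)\big)\le\eta$.

(iii) Each value $\mathbf y_U$ can be assigned at most $J_0=2^{n+1}/\eta$ points on circle $j$, called its *anchors*, so that $\theta_j$ is always within $\tau^j_U(\omega)$ of an anchor of $\mathbf y_U$.

*Proof.* Part (i) is immediate. The event in (ii) implies $|\theta_j-\theta_j'|<\rho_U^j(\omega)$. Given $\omega$, this has probability at most $\eta$, by the minimality of $\rho^j_U$.

For (iii), the posterior of $\Theta_j$ given $\mathbf Y_W=\mathbf y_W$ has no atoms. The circle can therefore be cut into $2/\eta$ arcs of posterior mass $\eta/2$. The closed arc of radius $\rho_W^j$ about $\theta_j$ has mass at least $\eta$, so it contains a cut point. Take as anchors the cut points for all nonempty $W\subseteq U$. ∎

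### 2.3 Dividing the Firing Events into Two Groups

If two outcomes agree on some firing events, then the remaining events approximately determine the chord between the two inputs. On a circle, a long chord determines its endpoints accurately.

**Lemma 2.** Let $I$ be an interval of angles of length $\frac14$, let $w\in\mathbb C$, and let $\ell\ge\varepsilon$. The pairs $(t,t')\in I^2$ satisfying
$$|e(t)-e(t')-w|\le2\varepsilon,\qquad d(t,t')\ge\ell$$
form a set of measure $O(\varepsilon^2/\ell)$. Without the second condition the measure is $O(\varepsilon)$.

*Proof.* Regard $I$ as a real interval, and put $u=t-t'$ and $z=(t+t')/2$. Then
$$e(t)-e(t')=2\mathrm i\sin(\pi u)\,e(z).$$
Since $|u|\le\frac14$, comparing moduli confines $u$ to a set of measure $O(\varepsilon)$. For each $u$, any two allowed values of $z$ differ by $O(\min(1,\varepsilon/|u|))$, and $\min(1,\varepsilon/|u|)=\varepsilon/d(t,t')\le\varepsilon/\ell$. The last assertion is the case $\ell=\varepsilon$. ∎

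The next lemma counts pairs of outcomes in the manner of Kővári, Sós and Turán [6], with a sum over dyadic scales as in [7] and in the Assouad dimension bound of [4]. The latter bound assumes control over the clustering of the points. Here that control is supplied by the anchors, on several circles at once.

**Lemma 3.** Let $U,V$ be complementary nonempty sets of firing events, and let $S$ be a set of circles. Let $G$ be a set of outcomes with $\Pr(G)\ge\gamma>0$, and suppose that $\eta\le\gamma^2/(16k)$. Assume that throughout $G$:

- the error is at most $\varepsilon$;
- each $\theta_j$ lies in a fixed interval of length $\frac14$;
- $\tau_U^j\le s_j\le K_j\tau_V^j$ for each $j\in S$.

Here the $K_j\ge1$ are constants, and all but at most one of the $s_j$ are constants. The remaining one may depend measurably on the outcome. Then
$$\varepsilon^{-(k+|S|)}\le C\,M^{2n-|V|}\,L^{|S|}\prod_{j\in S}K_j,\tag{3}$$
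where $C$ depends only on $n,k,\gamma,\eta$.

*Proof.* Write outcomes as $\omega=(\theta,a,b)$, with $a=\mathbf y_U$ and $b=\mathbf y_V$. Define
$$\mathrm{Box}(\alpha,s)=\{\theta:|\theta_j-\alpha_j|\le s_j\text{ for all }j\in S\},\qquad\lambda=\frac{\gamma}{2(J_0^k+1)}.$$
By Lemma 1(iii), every outcome in $G$ has $\theta\in\mathrm{Box}(\alpha,s(\omega))$ for one of at most $J_0^k$ tuples $\alpha$ of anchors of $a$.

*Step 1: removal of light outcomes.* Call $\omega\in G$ *light* if
$$\Pr\big(\mathbf Y_U=a,\ \Theta\in\mathrm{Box}(\theta,2s(\omega))\big)<\lambda M^{-|U|}.$$
Fix $a$ and $\alpha$. Let $F$ consist of the light outcomes with this value of $a$ and with $\theta\in\mathrm{Box}(\alpha,s(\omega))$.

For $\omega\in F$, every $\omega'\in F$ with $s(\omega')\le s(\omega)$ has $\theta'\in\mathrm{Box}(\theta,2s(\omega))$. The set of these $\omega'$ therefore has probability less than $\lambda M^{-|U|}$. At most one coordinate of $s$ varies, so $F$ is an increasing countable union of such sets. Hence $\Pr(F)\le\lambda M^{-|U|}$.

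Summing over $a$ and $\alpha$ shows that light outcomes have probability at most $\lambda J_0^k$. Outcomes with $\Pr(b)<\lambda M^{-|V|}$ have probability at most $\lambda$. Removing both kinds from $G$ leaves a set $G'$ with $\Pr(G')\ge\gamma/2$.

*Step 2: good pairs are likely.* Draw $\omega=(\theta,a,b)$ and $\omega'=(\theta',a',b)$ independently given $b$. Call the pair *good* if both outcomes lie in $G'$ and
$$d(\theta_j,\theta'_j)\ge\max\big(\tau_V^j(\omega),\tau_V^j(\omega')\big)\quad\text{for all }j\in S.$$
Both outcomes lie in $G'$ with probability $\mathbb E[\Pr(G'|\mathbf Y_V)^2]\ge\gamma^2/4$. Lemma 1(ii) then gives
$$\Pr(\text{good})\ge\gamma^2/4-2k\eta\ge\gamma^2/8.\tag{4}$$

*Step 3: counting the patterns.* A good pair has *scale* $(\ell_j)_{j\in S}$ if $\ell_j\le d(\theta_j,\theta'_j)<2\ell_j$, where $\ell_j\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$. There are $O(L^{|S|})$ scales. Fix one, and put $R_j=2K_j\ell_j$.

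In a good pair of this scale, $s_j(\omega)$, $s_j(\omega')$ and $|\theta_j-\theta'_j|$ are all at most $R_j$. Thus
$$\mathrm{Box}(\theta',2s(\omega'))\subseteq\mathrm{Box}(\alpha,4R)$$
for some tuple $\alpha$ of anchors of $a$. Since $\omega'$ is not light,
$$\Pr\big(\mathbf Y_U=a',\ \Theta\in\mathrm{Box}(\alpha,4R)\big)\ge\lambda M^{-|U|}.$$
The box has probability at most $\prod_{j\in S}8R_j$. For each $a$ and $\alpha$ there are consequently at most $\lambda^{-1}M^{|U|}\prod_{j\in S}8R_j$ choices of $a'$. The number of pairs $(a,a')$ occurring at this scale is at most
$$C\,M^{2|U|}\prod_{j\in S}K_j\ell_j.\tag{5}$$

*Step 4: measuring the inputs.* The two reconstructions share the contribution of $b$. Hence $\mathbf x(\theta)-\mathbf x(\theta')$ is within $2\varepsilon$ of a vector determined by $(a,a')$. Applying Lemma 2 on each circle confines $(\theta,\theta')$ to a set, depending only on $(a,a')$ and the scale, of measure at most
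$$C\,\varepsilon^{k-|S|}\prod_{j\in S}\frac{\varepsilon^2}{\ell_j}.\tag{6}$$
The density of good pairs at $(\theta,a,\theta',a')$ is at most
$$\sum_{b:\ \Pr(b)\ge\lambda M^{-|V|}}\frac{\Pr(a,b|\theta)\Pr(a',b|\theta')}{\Pr(b)}\le\frac{M^{|V|}}{\lambda}.\tag{7}$$
The $\ell_j$ cancel in the product of (5), (6) and (7). Summing over scales gives
$$\Pr(\text{good})\le C\,M^{2|U|+|V|}\,\varepsilon^{k+|S|}\,L^{|S|}\prod_{j\in S}K_j.$$
Comparison with (4) proves (3). ∎

### 2.4 Classes of Outcome

Fix a positive integer $Q$ and a number $0<\delta<1$. Define the *level* $h_U^j\in\{0,\dots,Q\}$ by
$$\varepsilon^{(h_U^j+1)/Q}<\tau_U^j\le\varepsilon^{h_U^j/Q}.$$
The *class* of an outcome records all the levels, the truth of all inequalities $\tau_U^j<\tau_W^j$, and the quarter of each circle in which the input lies. The number of classes is at most some $T(n,k,Q)$, which does not depend on $\eta$. Put $\gamma=\delta/(2T)$, and then fix $\eta\le\gamma^2/(16k)$.

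Call a class *common* if its outcomes with error at most $\varepsilon$ have probability at least $\gamma$. Provided that
$$\Pr(\text{error}>\varepsilon)\le\delta/2,\tag{8}$$
the outcome belongs to a common class with probability at least $1-\delta$.

Fix a common class and a nonempty proper subset $V$ of the events, with complement $U$. Define
$$g(V)=\frac1Q\sum_{j=1}^k\big(h_V^j-h_U^j\big)_+ .$$
Apply Lemma 3 to the outcomes of this class that have error at most $\varepsilon$. Take $S$ to contain every circle, and take
$$s_j=\varepsilon^{h_U^j/Q},\qquad K_j=\varepsilon^{-((h_V^j-h_U^j)_++1)/Q}.$$
The result is
$$\varepsilon^{-(2k-g(V)-k/Q)}\le C\,M^{2n-|V|}L^k,\qquad C=C(n,k,Q,\delta).\tag{9}$$

Say that $V$ *leads* on circle $j$ if $\tau_V^j<\tau_{V^c}^j$. This depends only on the class, and it has two properties.

**(A)** The number of circles on which $V$ leads is at least $g(V)$. Indeed, each circle contributes at most 1 to $g(V)$, and contributes nothing unless $V$ leads on it.

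**(B)** Disjoint sets $V,W$ cannot lead on the same circle. Otherwise Lemma 1(i) would give
$$\tau^j_V<\tau^j_{V^c}\le\tau^j_W<\tau^j_{W^c}\le\tau^j_V.$$

In particular, some single event leads on at most $q$ circles. Below, $\{i\}$ is abbreviated to $i$, and its complement to $-i$.

## 3 Examples

Sections 3.1, 3.2 and 3.3 prove the three parts of Theorem 1, and section 3.1 also proves Theorem 2. Section 3.4 compares the results.

Each construction gives finite sets $\mathcal C_1,\dots,\mathcal C_n\subset\mathbb C^k$ such that every input is within $O(1/N)$ of $\mathcal C_1+\dots+\mathcal C_n$. Introduce one neuron with reference vector $n\mathbf c$ for each $\mathbf c\in\mathcal C_i$, and fire the $n$ neurons that make up the nearest sum. By (1), this gives $D_1+D_2\lesssim N^{-2}$. The events can be put in random order to make them exchangeable.

In each family, successive bounds on the number of neurons have bounded ratios. Since $D^*$ is non-increasing, the resulting estimates hold for all large $M$.

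The first $r$ events *own* $q+1$ circles each, and the other events own $q$ circles each. The $r(q+1)$ circles owned by the first $r$ events are called *shared*. Each $\mathcal C_i$ is a Cartesian product over the circles, and any unspecified factor is $\{0\}$.

### 3.1 Factorial Encoder Network

#### 3.1.1 Construction

Let $r=0$, and give $\mathcal C_i$ the $N$th roots of unity on each circle that it owns. This is a multiple winner-take-all network [3] with $nN^q$ neurons. Together with (2), it proves Theorem 1(a). ∎

For $n=k=2$ and even $M$, it is the type 3 solution of [1] with exactly one event in each half of the network. Replacing the roots of unity by the centroids of their arcs gives
$$D_1+D_2=4-\frac{M^2}{\pi^2}\sin^2\frac{2\pi}M\sim\frac{16\pi^2}{3M^2}.$$
With independent firing, that solution approaches this value only as $n\to\infty$.

#### 3.1.2 Necessity of Factorial Encoding

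To prove Theorem 2, choose $Q$ so that $\kappa=(k+2n)/Q$ satisfies $\kappa+1/Q\le\delta$. Put
$$\varepsilon=M^{-1/(q+1/Q)}.$$
Markov's inequality gives (8) for large $M$.

Consider any common class. For large $M$ the factor $CL^k$ in (9) is at most $\varepsilon^{-1/Q}$. Taking $V=\{i\}$ gives
$$2k-g(i)-\frac kQ\le(2n-1)\Big(q+\frac1Q\Big)+\frac1Q.$$
Since $k=qn$, this says that $g(i)\ge q-\kappa$.

Let $S_i$ be the set of circles on which $i$ leads. By (A), $|S_i|\ge q$, and by (B) these sets are disjoint. They therefore partition the circles into sets of size $q$.

Each of the $q$ contributions to $g(i)$ is at most 1, so each is at least $1-\kappa$. For $j\in S_i$ this forces $h_i^j\ge(1-\kappa)Q$ and $h_{-i}^j\le\kappa Q$. Hence
$$\tau_i^j\le\varepsilon^{1-\kappa}\le M^{-1/q+\delta},\qquad\tau_{-i}^j>\varepsilon^{\kappa+1/Q}\ge\max(\varepsilon,M^{-\delta}).$$

Let the preferred angles of a neuron be its anchors in each of the $n$ firing positions. There are at most $nJ_0$ on each circle. The first inequality and Lemma 1(iii) give assertion 1. The second gives $\rho_{-i}^j>M^{-\delta}$, which implies assertion 2 because $\eta\le\delta$. ∎

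### 3.2 Besicovitch Encoder Network

Let $r=n-1$. The number of shared circles is $m=(n-1)(q+1)=k-q$, and
$$2k-q=(2n-1)(q+1)-1.\tag{10}$$

#### 3.2.1 Construction

On a shared circle, the owner selects a short arc and event $n$ selects a position along it. The owner's reference vector can absorb any translation of the arc. The arcs can therefore be moved to overlap like the segments of a Besicovitch set. The arrangement of segments used here is a discrete form of Keich's [8].

**Lemma 4.** Let $\Delta=2^p$, where $p\ge1$ is an integer and $\Delta^2\le N$. There are sets $A,B\subset\mathbb C$ with
$$|A|\lesssim N/\Delta,\qquad|B|\lesssim\Delta^2/p,$$
such that every point of the unit circle is within $O(1/N)$ of $A+B$.

*Proof.* For $\sigma\in\{0,1\}^p$, let
$$f_\sigma(t)=\sum_{l=1}^p\sigma_l\,2^{-l}\Big(t-\frac lp\Big).$$
Let $B_0$ consist of the points $(u,\lfloor\Delta f_\sigma(u/\Delta)\rfloor)$, for all $\sigma$ and all integers $0\le u<\Delta$.

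Suppose that $h/p\le u/\Delta<(h+1)/p$, where $0\le h<p$ is an integer. The sum of the first $h$ terms of $f_\sigma(u/\Delta)$ takes at most $2^h$ values. The remaining terms are nonpositive, with total magnitude at most
$$\sum_{l>h}2^{-l}\,\frac{l-h}p\le\frac{2^{1-h}}p.$$
Column $u$ thus contains at most $2\Delta/p+2^{h+1}$ points. Each $h$ accounts for at most $2\Delta/p$ columns, so $|B_0|\le6\Delta^2/p$.

The slopes of the $f_\sigma$ are all the multiples of $1/\Delta$ in $[0,1)$. Hence every segment of length at most $\Delta$ and slope in $[0,1]$ has a translate lying within $O(1)$ of $B_0$. Let $B$ be the union of the images of $B_0/N$ under the eight linear symmetries of a square.

Cut the unit circle into $O(N/\Delta)$ arcs of length at most $\Delta/N$. Each lies within $(\Delta/N)^2\le1/N$ of its chord, and so within $O(1/N)$ of $a+B$ for some $a\in\mathbb C$. Let $A$ contain one such $a$ for each arc. ∎

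For large $p$, choose
$$N=\big\lceil\Delta^{(2n-1)(q+1)}/p^m\big\rceil,$$
which exceeds $\Delta^2$. For $i<n$, give $\mathcal C_i$ the factor $A$ on each circle that it owns. Give $\mathcal C_n$ the $N$th roots of unity on its own circles and the factor $B$ on every shared circle.

Put $M_p=(N/\Delta)^{q+1}$. Then $|\mathcal C_i|\lesssim M_p$ for $i<n$, and
$$|\mathcal C_n|\lesssim N^q\Delta^{2m}/p^m\asymp M_p.$$
By (10), $M_p^{2n-1}p^m\asymp N^{2k-q}$. Since $p\asymp\log M_p$, the estimate $D_1+D_2\lesssim N^{-2}$ is the upper bound in Theorem 1(b).

#### 3.2.2 Optimality

Take a network with $D_1+D_2\le2D^*(M)$. Set
$$\varepsilon^2=2(D_1+D_2),\qquad\delta=\tfrac12,\qquad Q=2k.$$
Markov's inequality gives (8), and (2) gives $L\asymp\log M$. It is enough to prove
$$\varepsilon^{-(2k-q)}\lesssim M^{2n-1}L^{k-q}.\tag{11}$$

Fix a common class and an event $i$ that leads on at most $q$ circles. Let
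$$P=\{j:h_i^j>h_{-i}^j\},\qquad Z=\{j:h_i^j=h_{-i}^j\}.$$
Event $i$ leads on every circle of $P$, so $|P|\le q$. There are three cases.

1. **$|P|\le q-1$.** Here $g(i)\le q-1$, so (9) gives
$$\varepsilon^{-(2k-q+1/2)}\lesssim M^{2n-1}L^k.$$
The extra power of $\varepsilon$ absorbs the extra logarithms, and (11) follows.

2. **$|P|=q$ and $|Z|\ge2$.** Here $g(-i)\le k-q-2$. Apply (9) with $V=-i$, and use $k+q+2=(n+1)(q+1)$, to obtain
$$\varepsilon^{-((n+1)(q+1)-1/2)}\lesssim M^{n+1}L^k.$$
Raise this to the power $(2n-1)/(n+1)$. The exponent of $1/\varepsilon$ becomes $(2n-1)(q+1)-\frac{2n-1}{2n+2}$, which exceeds $2k-q$ by (10). Again (11) follows.

3. **$|P|=q$ and $|Z|\le1$.** Now $i$ leads exactly on $P$. Apply Lemma 3 with $V=\{i\}$, with $S$ the complement of $P$, and with every $K_j=1$. For $j\in S\setminus Z$, the constant $s_j=\varepsilon^{h_{-i}^j/Q}$ lies between $\tau_{-i}^j$ and $\tau_i^j$. If $Z$ contains a circle $j$, then $\tau^j_{-i}\le\tau^j_i$, and $s_j=\tau_i^j$ is the one variable radius that the lemma allows. Since $|S|=k-q$, inequality (3) is exactly (11).

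This proves Theorem 1(b). ∎

### 3.3 Multistage Encoder Network

#### 3.3.1 Construction

For general $r\ge1$, the last $n-r$ events supply successive digits of the residual on the shared circles. This is the principle of multistage quantisation [9] and is related to multipartite tables [10].

For an integer $\beta\ge2$, put
$$N=\beta^{(n+r)(q+1)},\qquad\Delta=\beta^{n-r}.$$
Let $A$ consist of $N/\Delta$ equally spaced points on the unit circle. For $1\le l\le n-r$, let
$$B_l=\frac{4\beta^{l-1}}N\,\{u+\mathrm iu':u,u'\in\mathbb Z,\ |u|,|u'|<\beta\}.$$
Every point of the circle is within $\pi\Delta/N$ of $A$. Expansion in base $\beta$ shows that the residual is within $O(1/N)$ of $B_1+\dots+B_{n-r}$.

For $i\le r$, give $\mathcal C_i$ the factor $A$ on its own circles. Give $\mathcal C_{r+l}$ the $N$th roots of unity on its own circles and $B_l$ on every shared circle. The two kinds of set have sizes
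$$(N/\Delta)^{q+1}=N^{\mu_+}\qquad\text{and}\qquad O\big(N^q\beta^{2r(q+1)}\big)=O(N^{\mu_+}).$$
This gives the upper bound in Theorem 1(c).

#### 3.3.2 Lower Bound

Choose the network, $\varepsilon$ and $\delta$ as in section 3.2.2, but let $Q$ be arbitrary. Fix a common class. It will be shown that some set $V$ of $v$ events has $g(V)\le qv$.

If $k>n$, take a single event that leads on at most $q$ circles, and use (A).

If $k<n$, use Lovász's theorem [11]. It states that, for $n\ge2v$, the $v$-element subsets of an $n$-element set cannot be covered by fewer than $n-2v+2$ pairwise intersecting families. By (B), the sets that lead on a given circle form such a family. Our choice of $v$ satisfies $n\ge2v$ and $k<n-2v+2$. Thus some $V$ of size $v$ leads on no circle, and $g(V)=0$.

In either case, (9) gives
$$\varepsilon^{-(2k-qv-k/Q)}\le C\,M^{2n-v}L^k.$$
Since $Q$ is arbitrary and $(2k-qv)/(2n-v)=\mu_-$, this proves Theorem 1(c). ∎

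### 3.4 Comparison of Solutions

The table gives the optimal orders in several small cases. Every entry is sharp to within a constant factor.

| Circles $k$ | Events $n$ | $D_1+D_2$, independent | $D_1+D_2$, correlated | $D_{\rm VQ}$, correlated |
|---|---|---|---|---|
| 1 | 2 | $M^{-2}$ | $M^{-3}/\log M$ | $M^{-4}$ |
| 2 | 2 | $M^{-1}$ | $M^{-2}$ | $M^{-2}$ |
| 2 | 3 | $M^{-1}$ | $M^{-5/2}/\log M$ | $M^{-3}$ |
| 3 | 2 | $M^{-2/3}$ | $M^{-6/5}(\log M)^{-4/5}$ | $M^{-4/3}$ |

## 4 Conclusions

For a uniform toroidal input and a fixed number $n\ge2$ of firing events, correlations reduce $D_1+D_2$ by a power of $M$. If $n$ divides $k$, replacing $D_{\rm VQ}$ by $D_1+D_2$ costs only a constant factor, and it forces nearly optimal networks to be approximately factorial. Otherwise the replacement costs a power of $M$, whatever the correlations.

The order of the optimum has been determined when $k\equiv0$ or $k\equiv-1\pmod n$. For $1\le r\le n-2$ the exponents in Theorem 1(c) do not meet. The first such case is one circle with three events, where the optimum lies between $M^{-5-o(1)}$ and $O(M^{-4})$. The leading constants have not been determined.
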